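\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\theoremstyle{plain}
\newtheorem*{claim}{Claim}

\newcommand{\PP}{\mathbb P}

\title{A simpler proof that NJst and ASTRID are positively misleading under random taxon deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Incomplete lineage sorting causes gene trees to differ from the species tree.
NJst and ASTRID estimate the species tree by averaging, over the gene trees, the number of internal nodes on the path between each pair of taxa.
Rhodes, Nute, and Warnow showed that under the multi-species coalescent both methods can converge to the wrong tree when taxa are deleted independently, whatever the deletion probability in $(0,1)$.
We give a simpler proof by counting the nodes that lie \emph{off} the path.
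No enumeration of deletion patterns is needed, and the length of the false edge appears as a multiple of a square.
The proof also gives an explicit range of branch lengths on which both methods fail.
\end{abstract}

\section{Introduction}

Different parts of a genome can have different evolutionary histories \cite{maddison}.
One cause is incomplete lineage sorting, which is described by the multi-species coalescent (MSC) model.
Summary methods such as ASTRAL \cite{astral}, NJst \cite{njst}, and ASTRID \cite{astrid} accommodate this disagreement by combining many gene trees into one estimate of the species tree.
Given true gene trees that contain every taxon, they are statistically consistent under the MSC; for NJst and ASTRID this was proved in \cite{ustar}.

Real gene trees often lack some taxa.
Nute {\em et al.} \cite{nute} studied the model $M_{iid}$, in which each taxon is retained in each gene tree with probability $p$, independently of the other choices and of the gene trees.
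Their Theorem 11 stated that NJst and ASTRID remain consistent in this model.
Rhodes, Nute, and Warnow \cite{rnw} refuted it, for every $p\in(0,1)$, with a six-taxon species tree (see also the correction \cite{correction}).
Theirs is the only earlier proof we know of.
It computes mean distances in coalescent trees on two, three, and four lineages, sums over the patterns of surviving lineages, and expands the results into three polynomials, whose comparison is left to the reader.

We use the species tree of \cite{rnw}, and also its idea of making four lineages enter the root population.
(Examples with extreme branch lengths were used earlier for related purposes in \cite{ustar,rhodes}.)
What we replace is the calculation.
The expected total number of internal nodes is the same whichever pair of taxa is known to be present, so it is enough to count the nodes off the path.
Each of these survives deletion with a probability that is a single product, and the decisive inequality becomes $r^2+p^2>2pr$ for a number $r\ne p$.
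The same count identifies the tree fitted by the whole distance matrix, whereas the calculation in \cite{rnw} covers one quartet.

\section{The counterexample}

Gene trees are unrooted and binary.
Deleting taxa means passing to the subtree spanned by the retained taxa and suppressing nodes of degree two.
The \emph{internode distance} between taxa $x$ and $y$ is the number of internal nodes on the path joining them.
NJst and ASTRID average it over the gene trees containing both taxa, and give the resulting matrix to neighbor joining \cite{nj} and FastME \cite{fastme}, respectively.
By the strong law of large numbers, the average converges almost surely to $D(x,y)$, the expected internode distance given that $x$ and $y$ are retained.
(The expectations in \cite{rnw} carry an extra common factor $p^2$, which has no effect on the output topology.)

As in \cite{rnw}, we rely on the standard guarantee that these distance methods tolerate small errors.
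A matrix is \emph{additive} for a tree if it gives the path lengths for some non-negative edge lengths.

\begin{quote}
(R) If $D_0$ is additive for a binary tree $\tau$ with all edge lengths at least $w>0$, then neighbor joining and FastME return $\tau$ on every distance matrix whose entries differ from those of $D_0$ by less than $w/2$.\footnote{For neighbor joining and its variant BIONJ this is Atteson's theorem \cite{atteson}. Under the same hypothesis, Pardi, Guillemot, and Gascuel \cite{pardi} show that $\tau$ is the unique optimum of the balanced minimum evolution criterion used by FastME. Applied to subsets of the taxa, their result shows that greedy taxon insertion also builds $\tau$. With any of these starting trees, FastME therefore begins at $\tau$ and has no improving move.}
\end{quote}

\begin{ex}
Fix $p\in(0,1)$. Let $\sigma$ be the binary ultrametric species tree of \cite{rnw},
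$$\sigma=((a:L+1,(b:1,e:1):L):\epsilon,\ (c:L+1,(d:1,f:1):L):\epsilon),$$
with $0<\epsilon,L<\infty$ in coalescent units.
Let $\tau$ be the unrooted tree $((a,c),(b,e),(d,f))$.
These trees have different unrooted topologies, since $\sigma$ displays $ab|cd$ and $\tau$ displays $ac|bd$.
\end{ex}

\begin{claim}
Suppose that $\epsilon+\exp(-L)\le p^2(1-p)^2/100$.
Then under $MSC+M_{iid}$ on $\sigma$, almost surely both NJst and ASTRID return $\tau$ for all sufficiently large numbers of genes.
\end{claim}

\begin{proof}
Let $G$ be a gene tree before deletion.
Let $A$ be the event that a coalescence occurs on both branches of length $L$ and on neither branch of length $\epsilon$.
Given $A$, the lineages entering the root population are the four \emph{groups} $a$, $c$, $be$, $df$.
By exchangeability, $G$ joins these groups in each of the three possible quartets with probability $1/3$.
Define $D_0$ in the same way as $D$, but conditional also on $A$.
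Internode distances lie in $[0,4]$, and $\PP(A)=(1-\exp(-L))^2\exp(-2\epsilon)$, so
\begin{equation}\label{eq:close}
|D(x,y)-D_0(x,y)|\le 4\bigl(1-\PP(A)\bigr)\le 8\bigl(\epsilon+\exp(-L)\bigr)<\frac{p^2(1-p)^2}{12}.
\end{equation}

\emph{Counting off the path.}
Condition on $A$ and on the retention of $x$ and $y$.
A binary tree with $k\ge2$ leaves has $k-2$ internal nodes, so the tree left after deletion has $4p$ internal nodes on average.
Hence
$$D_0(x,y)=4p-N(x,y),$$
where $N(x,y)$ is the expected number of its internal nodes off the path from $x$ to $y$.
At a node of $G$ off this path, one branch contains both $x$ and $y$.
The node survives exactly when each of its other two branches retains a taxon.
A branch with one taxon does so with probability $p$, and a branch with two taxa with probability $r=p+p(1-p)$.

The tree $G$ has four internal nodes: two at the cherries $be$ and $df$, and two in the quartet joining the groups.
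A cherry containing neither $x$ nor $y$ contributes $p^2$ to $N(x,y)$; otherwise its node is on the path.
If $x$ and $y$ are in different groups, both quartet nodes are on the path unless the quartet pairs these two groups.
That happens with probability $1/3$, and then just the quartet node joining the other two groups is off the path.
Thus
$$
N(a,c)=2p^2+\frac{r^2}{3},\quad
N(a,b)=p^2+\frac{pr}{3},\quad
N(b,d)=\frac{p^2}{3},\quad
N(b,e)\ge p^2.
$$

\emph{Fitting the wrong tree.}
In each cherry $xy$ of $\tau$, give both pendant edges length $D_0(x,y)/2$.
Give the internal edges leading to $be$ and $df$ length $u$, and the one leading to $ac$ length $w$, where
\begin{align*}
2u&=D_0(b,d)-D_0(b,e)\ge \frac{2p^2}{3},\\
2w&=2D_0(a,b)-D_0(a,c)-D_0(b,d)=\frac{r^2-2pr+p^2}{3}=\frac{(r-p)^2}{3}.
\end{align*}
By construction, the path lengths agree with $D_0$ on the pairs $ac$, $be$, $bd$, and $ab$.
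Both matrices are invariant under the swaps $a\leftrightarrow c$, $b\leftrightarrow e$, and $(b,e)\leftrightarrow(d,f)$, so they agree on all pairs.
Each pendant length is at least $p/2$, since the internode distance is at least $1$ whenever a third taxon is retained.
Therefore $D_0$ is additive for $\tau$, with shortest edge length
$$w=p^2(1-p)^2/6>0.$$

By \eqref{eq:close}, every entry of $D$ differs from that of $D_0$ by less than $w/2$.
Almost surely the same is eventually true of the average internode distances, and (R) completes the proof.
\end{proof}

So for every $p\in(0,1)$, both methods are positively misleading, and in particular statistically inconsistent, on a binary species tree with finite positive branch lengths.
The assertions of \cite{rnw} about the limiting matrix follow as well.
The sum $D_0(a,c)+D_0(b,d)$ is smaller by $2w$ than the other two four-point sums on $a,b,c,d$, so \eqref{eq:close} gives
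$$D(a,c)+D(b,d)<\min\{D(a,b)+D(c,d),\ D(a,d)+D(b,c)\},$$
and $D$ is not additive for $\sigma$.
In the boundary case $L=\infty$, $\epsilon=0$, we have $\PP(A)=1$, and $D=D_0$ is exactly additive for $\tau$.

\section{Conclusions}

Counting nodes off the path reduces the inconsistency of NJst and ASTRID under $M_{iid}$ to one fact: a group of two taxa is more likely to survive deletion than a single taxon.
Even when the three ways of joining the four groups are equally frequent, this difference creates an edge of length $(r-p)^2/6$ separating the small groups from the large ones, and that edge overrides a sufficiently short branch of the species tree.
The result concerns the limit of many genes and does not measure the size of the effect on real datasets.
For a method designed for large amounts of missing data, and an empirical evaluation, see \cite{asteroid}.

\end{document}
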